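# OPTIMAL HISTORY EDITING FOR DATA ASSIMILATION WITHOUT MIXING

Claude

*Autonomous unpublished manuscript*

## Abstract

Data assimilation (DA) with editable history revises past states as observations arrive. Existing guarantees for such methods assume that the model forgets its past, and fixed windows can fail when it does not. We determine how much history filtering requires without that assumption. One conditional sampling pass per step, over a window whose length follows a dyadic schedule, tracks the filter of any state-space model. The average window is logarithmic in the horizon $N$ and linear in an information quantity, which is $O(d)$ for $d$-bit states. With $B$ bits of memory and accuracy $\varepsilon$, we prove that the optimal number of observations read per step is $\Theta(d\log N/(\varepsilon\log B))$ over a wide range of parameters. The lower bound holds for all algorithms. We also find the optimal number of past states rewritten per step, which grows like $\sqrt{\log N}$ for approximate filtering and like $\sqrt N$ for exact filtering.

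## 1 Introduction

Filtering estimates the state $x_n$ of a dynamical system from observations $y_{1:n}$. Classical filters compress each observation into an ensemble and then discard it. In high dimensions, particle filters of this kind can need exponentially many members (Bengtsson et al., 2008).

Generative models offer another route, which is to return to old observations and regenerate the past. Rolling Diffusion Data Assimilation (RDA; Anonymous, 2026) does this on the last $H$ frames. Under strong mixing, and in the limit of infinitely many denoising passes, its error is exponentially small in $H$. That limit, however, is the window posterior $p(x_n\mid y_{n-H:n})$, which loses the older evidence about slow variables, regimes and parameters. Smoothing the whole trajectory at every step keeps this evidence but costs order $N$ frames per step. How much history does a filter actually need?

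We answer this question with **dyadic history editing** and two matching lower bounds.

1. **Mixing is unnecessary.** An unweighted particle with $O(\log N)$ stored frames and one pass per step tracks the filter of every model. Its average window length is controlled by mutual information alone. The errors of a learned sampler add up only $O(\log N)$ times (Theorem 1).
2. **Memory buys history at a logarithmic rate.** For $d$-bit states, $B$ bits of memory and long horizons, the optimal number of observations read per step has order
$$\frac{d\,\log N}{\varepsilon\,\log B}.$$
A weighted version of the method attains this. No algorithm does better, even with unlimited computation and random access to old observations (Theorems 2 and 3).
3. **Less must be rewritten than read.** For filters that maintain a dynamically possible trajectory, we determine the optimal edit depth up to constants, down to $\varepsilon=0$ (Theorem 4).

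## 2 Preliminaries

We write $z_{a:b}=(z_a,\dots,z_b)$ and $\mathrm{TV}(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|$. Unmarked logarithms are natural. Pinsker's inequality then reads $\mathrm{TV}^2\le \mathrm{KL}/2$.

### 2.1 Data assimilation

The states $x_1,\dots,x_N$ form a Markov chain on a standard Borel space, and $x_0$ is a dummy constant. Given the states, the observations are independent, and $y_n$ has a density $\ell_n(x_n,\cdot)$ with respect to a $\sigma$-finite measure. The transitions may be deterministic or time dependent, and the likelihoods may vanish.

The filter is $\pi_n=p(x_n\in\cdot\mid y_{1:n})$. An algorithm outputs a sample $\hat x_n$, whose law given $y_{1:n}$ we denote by $\hat\pi_n$. Its error is
$$e_n=\mathbb E\,\mathrm{TV}(\pi_n,\hat\pi_n),$$
where the observations are drawn from the model.

### 2.2 Revision information

Put $c(b,s)=I(x_b;y_s\mid y_{1:s-1})$ for $1\le b<s$, and $c(b,s)=0$ for $b\le0$. The *revision information* of the model is
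$$\mathcal I=\frac1N\sum_{b<s\le N}c(b,s)=\frac1N\sum_{b=1}^N I(x_b;y_{b+1:N}\mid y_{1:b}).\tag{1}$$
It measures how much is learned about a state after its own time, however late that happens. If there are at most $2^d$ states, then $\mathcal I\le d\log2$. Section 5 gives bounds for continuous models.

For $b\le t\le n$, the Markov property gives
$$I(x_{0:b};y_{t+1:n}\mid y_{1:t})=I(x_b;y_{t+1:n}\mid y_{1:t})=\sum_{s=t+1}^n c(b,s).\tag{2}$$
In particular, $c(b,s)$ is nondecreasing in $b$. We also use the following form of the chain rule, valid for any kernel $q$:
$$\mathbb E\,\mathrm{KL}\big(p(u\mid v,w)\,\|\,q(u\mid v)\big)=I(u;w\mid v)+\mathbb E\,\mathrm{KL}\big(p(u\mid v)\,\|\,q(u\mid v)\big).\tag{3}$$

### 2.3 Conditional sampling on a window

A *pass* on the window $(b,t]$ draws from a kernel $q_{b,t}$ that approximates $p(x_{b+1:t}\mid x_b,y_{b+1:t})$. In a diffusion model, frame $b$ stays clean while the others are fully re-noised and then conditionally denoised. We say that the sampler has error $\eta$ if
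$$\mathbb E\,\mathrm{KL}\big(p(x_a\mid x_b,y_{b+1:t})\,\|\,q_{b,t}(x_a\mid x_b,y_{b+1:t})\big)\le\eta\qquad(b<a\le t).$$
This condition involves only single-frame marginals, and only inputs drawn from the true model. Exact conditional denoising, as assumed in the analysis of RDA, gives $\eta=0$.

## 3 Method

We first describe the unweighted method, then add weights, and finally state the two optimality results.

### 3.1 Editing history on all time scales

**Checkpoints.** Let $L=\lfloor\log_2N\rfloor+1$. At time $n$, level $k$ stores a value for the frame
$$b_k(n)=\max\{0,\;2^k(\lfloor n/2^k\rfloor-1)\}.$$
These positions are nonincreasing in $k$, and $b_L\equiv0$. They satisfy $n-2^{k+1}<b_k(n)\le\max\{0,n-2^k\}$, and $b_k$ moves only at multiples of $2^k$.

**Schedules.** Fix a power of two $m\le N$, and put $L_m=L-\log_2m$. We use either of two rules to declare a level $k<L$ *due* at time $n$.

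- *Periodic:* $2^k$ divides $mn$.
- *Adapted:* $2^k\le m$; or $2^k$ divides $n$; or the sum of $c(b_k(s),s)$ over the steps $s\le n$ since level $k$ was last redrawn exceeds $2\mathcal I/(mL_m)$.

Neither rule looks at the observed values. The periodic rule does not depend on the model either.

> **Algorithm 1 (dyadic history editing).** Initially every level holds $x_0$. At time $n$:
> 1. Let $\kappa_n$ be one plus the largest due level, and set $b=b_{\kappa_n}(n)$.
> 2. Run one pass on $(b,n]$, starting from the value stored at level $\kappa_n$.
> 3. Redraw each level $k<\kappa_n$ by storing frame $b_k(n)$ of this pass. Output frame $n$.

The window has length $H_n=n-b$.

**Theorem 1 (One pass, no mixing).** *For every state-space model and either schedule,*
$$\frac1N\sum_{n=1}^NH_n\le12\,m\log_2\frac{2N}m.\tag{4}$$
*With the adapted schedule, for every $n\le N$,*
$$\mathbb E\,\mathrm{KL}(\pi_n\|\hat\pi_n)\le\frac{2\mathcal I}m+L\eta .\tag{5}$$
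*With the periodic schedule, (5) holds after averaging over $n$.*

*Proof.* See Appendix A. □

With an exact sampler and $\mathcal I\ge1$, an average of $O(\mathcal I\varepsilon^{-2}\log N)$ frames per step therefore gives $e_n\le\varepsilon$. Independent runs form an ensemble without weights or interaction. The reason is that a state can be informative about later observations only up to a fixed total, so old checkpoints become outdated slowly on average.

### 3.2 Extending the method with weighted checkpoints

Now let each level store $J$ values. Suppose that level $\kappa_n$ was last redrawn at time $s$, and give each of its values $a$ the weight
$$p(y_{s+1:n}\mid x_b=a,\,y_{b+1:s}).$$
Draw $J$ ancestors independently with these weights, and run an independent exact pass from each. Store the resulting frames on the lower levels, and output the last frame of the first pass. No weights are needed when $b=0$. If all weights vanish, the algorithm may act arbitrarily. All $J$ passes read the same $H_n$ observations.

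**Theorem 2 (Weighted checkpoints).** *For $J\ge8$, the adapted schedule gives, for every $n\le N$,*
$$e_n\le\frac{2\mathcal I}{m(\log\sqrt J-1)}+\frac L{\sqrt J}.$$
*The periodic schedule gives the same bound on average over $n$.*

*Proof.* See Appendix B. □

### 3.3 How much history must be read

A *$B$-bit filter* is any algorithm that carries at most $B$ bits from one step to the next. It knows the model and the time. It has unlimited computation and scratch space within a step, and free access to a random string independent of the data. At step $n$ it receives $y_n$ and may adaptively read any earlier observations. Let $H_n\ge1$ be the number it reads, including $y_n$. This class contains finite-precision ensemble filters, recurrent networks, and RDA with any number of passes.

Define
$$H^*=\sup_{\text{models with at most }2^d\text{ states}}\ \ \inf_{B\text{-bit filters with }\frac1N\sum_ne_n\le\varepsilon}\ \ \frac1N\sum_{n=1}^N\mathbb EH_n .$$
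Below, $\asymp$ denotes equality up to absolute constant factors.

**Theorem 3 (Memory–history trade-off).** *Let $N\ge2$, $0<\varepsilon\le1/200$ and $(d/\varepsilon)^8\le B\le2^{d/(40\log_2N)}$. Then*
$$H^*\asymp M\log\frac{eN}M,\qquad M=\min\Big\{N,\frac d{\varepsilon\log_2B}\Big\}.$$
*In particular, $H^*\asymp d\log N/(\varepsilon\log B)$ when $N\ge(d/\varepsilon)^2$. The upper bound is attained with contiguous windows that do not depend on the data, and with $e_n\le\varepsilon$ for every $n$.*

*Proof.* See Appendix C. □

For long horizons, halving the history thus requires raising the memory to a fixed power. Adaptive retrieval of old observations gives no worst-case advantage over a window schedule fixed in advance.

The hard model in the proof has large observations. For filters that read contiguous windows, the same lower bound holds with $d$-bit observations when $N\ge B^4$ (Appendix C.4).

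### 3.4 How much history must be rewritten

A *path filter* holds at time $n$ a path $z^{(n)}$ of length $n$ with positive prior probability, and outputs its last frame. It is causal and otherwise unrestricted. Its edit depth is
$$D_n=\#\{b<n:\ z^{(n)}_{1:b}\ne z^{(n-1)}_{1:b}\}.$$
Define $D^*$ like $H^*$, with $D_n$ in place of $H_n$. The infimum is now over path filters, and the supremum is over models with finite alphabets and $\mathcal I\le I$.

**Theorem 4 (Optimal edit depth).** *Let $N\ge4$, $1\le I\le N$ and $0\le\varepsilon\le1/2500$. Then*
$$D^*\asymp\sqrt{IM\log\frac{eN}M},\qquad M=\min\{N,I/\varepsilon^2\}.$$
*The upper bound is attained by a filter whose entire path is within $\varepsilon$ of the smoothing distribution in total variation, for every time and every observation record of positive probability.*

*Proof.* See Appendix D. □

Exact filtering therefore needs edits of average depth $\Theta(\sqrt{IN})$. A tolerance $\varepsilon$ reduces this to $\Theta(I\varepsilon^{-1}\sqrt{\log N})$ for long horizons.

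## 4 Related Works

The closest predecessors are RDA (Anonymous, 2026) and decayed MCMC filtering (Marthi et al., 2002). The latter already revisits old states at a polynomially decaying rate. Both analyses depend on mixing, and the time-uniform particle filter bounds of Del Moral & Guionnet (2001) likewise rest on stability. Our weighted update is a form of block sampling (Doucet et al., 2006), arranged so that each output descends from only $O(\log N)$ resampling steps. Andreou et al. (2024) choose smoothing lags by an information criterion in conditionally Gaussian models. Golowich et al. (2026) analyze sequential Monte Carlo without mixing, with a particle count polynomial in the horizon.

Sharan et al. (2018) used mutual information to show that short windows predict *observations* without mixing, and Park & Tu (2026) extended this to continuous states. Our information budget is in that spirit, but short windows do not suffice for the hidden state (Section 5). The lower bounds of Bengtsson et al. (2008) and Chatterjee & Diaconis (2018) concern importance weights. Feng & Meng (2026) study the memory of recursive predictors. We know of no earlier sharp bound for filters that may revisit their data.

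Several tools are borrowed. Dyadic rebuilding goes back to Bentley & Saxe (1980). The pinned particle system in Appendix B is that of Andrieu et al. (2010; 2018). Appendix C combines the one-way indexing bound (Kremer et al., 1999) with the idea of charging different time scales separately (Fredman & Saks, 1989). Appendix D uses regularization against movement costs (Buchbinder et al., 2014) and a stopping argument in the style of Burkholder (1966).

## 5 Examples

**A slow variable.** Let $x_n\equiv x$ be a uniform sign, and let $y_n=x/\sqrt N+\mathcal N(0,1)$. If $H=o(N)$, the log-odds of the window posterior tend to zero. Those of $\pi_n$ remain of order one for $n\ge N/2$. So the limit of RDA has constant error unless $H$ is of order $N$. Here $\mathcal I\le\log2$, and Algorithm 1 needs $O(\varepsilon^{-2}\log N)$ frames per step.

**Arbitrary dynamics with model noise.** Let $x_{n+1}=F_n(x_n)+\mathcal N(0,\sigma^2\mathrm{Id})$ in $\mathbb R^d$, with $F_n$ measurable and $\operatorname{tr}\operatorname{Cov}F_n(x_n)\le dv$. For every observation model, data processing and the Gaussian channel bound give
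$$\mathcal I\le\max_bI(x_b;x_{b+1})\le\frac d2\log\Big(1+\frac v{\sigma^2}\Big).$$
The cost is linear in the dimension and only logarithmic in $1/\sigma$. This includes metastable systems whose mixing time is exponential in $1/\sigma^2$.

## 6 Conclusion

The amount of history needed for filtering is governed by revision information, whether or not the model mixes. Dyadic editing attains the optimal trade-off between memory and reading, and the optimal amount of rewriting follows a second sharp law.

Our bounds count frames and observations rather than arithmetic operations. The method needs a sampler for occasional long windows, and that sampling problem can be hard. We also assume that the observations follow the model. For real-valued chaos with no model noise, $\mathcal I$ can grow linearly in $N$, and Theorem 1 then gives no saving. Combining the schedule with partially noised checkpoints is a natural way to approach that case.

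## A Unweighted editing

We first bound how outdated the checkpoints are, and then show that this controls the error.

### A.1 Staleness

Let $s_k(n)$ be the last time $t\le n$ with $\kappa_t>k$, or $0$ if there is none. Both schedules redraw level $k$ at every multiple of $2^k$. Hence $s_k(n)\ge b_k(n)$, and $b_k$ is constant on $[s_k(n),n]$. Define the *staleness*
$$\Delta_n=\sum_{k<L}I\big(x_{b_k(n)};y_{s_k(n)+1:n}\mid y_{1:s_k(n)}\big)=\sum_{k<L}\ \sum_{s=s_k(n)+1}^nc(b_k(s),s).$$

**Lemma 1.** *Both schedules satisfy (4). The adapted schedule has $\Delta_n\le2\mathcal I/m$ for every $n$. The periodic schedule satisfies this bound on average over $n$.*

*Proof.* The disjoint intervals $(2^{k-1},2^k]$, $k\ge0$, contain at least $2^{k-1}$ integers each. For every lag $h$ in the $k$th interval, monotonicity gives $c(b_k(s),s)\le c(s-h,s)$. Therefore
$$\sum_s\sum_k2^kc(b_k(s),s)\le2N\mathcal I.\tag{6}$$
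Also $H_n<4\cdot2^{\kappa_n-1}$, where $\kappa_n-1$ is a due level and is at least $\log_2m$.

Under the periodic rule, a level with $2^k\ge m$ is due at most $Nm/2^k$ times. Thus $\sum_nH_n\le4NmL_m$. Each term $c(b_k(s),s)$ occurs in $\Delta_n$ for at most $2^k/m$ values of $n$. By (6), $\sum_n\Delta_n\le2N\mathcal I/m$.

Under the adapted rule, put $\delta=2\mathcal I/(mL_m)$. A level that has just been redrawn contributes nothing to $\Delta_n$. The other levels, at most $L_m$ in number, are not due and contribute at most $\delta$ each. This bounds $\Delta_n$.

The third condition of the rule holds at most $\delta^{-1}\sum_sc(b_k(s),s)$ times at level $k$, because the corresponding sums run over disjoint time intervals. It never holds if $\mathcal I\in\{0,\infty\}$. Using (6),
$$\sum_nH_n\le4(Nm+NL_m+NmL_m)\le12NmL_m.$$
Finally, $L_m\le\log_2(2N/m)$. □

### A.2 Ancestry of the output

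Fix $n$ and trace the output backwards. The pass at time $t$ starts either from frame $0$ or from a checkpoint drawn at time $s_{\kappa_t}(t)<t$. This gives deterministic times $t_1<\dots<t_r=n$, where the pass at $t_1$ starts from frame $0$. The levels $k_j=\kappa_{t_j}$ strictly decrease in $j$, so $r\le L$.

Let $u_j$ be the state at position $b_{k_j}(t_j)$, and let $u_{r+1}=x_n$. The pass at time $t_j$ generates a value for $u_{j+1}$ from a value for $u_j$.

For $j\ge2$, backward induction shows that $\kappa_t\le k_j$ for all $t\in(t_{j-1},n]$. Hence $t_{j-1}=s_{k_j}(n)$ and $b_{k_j}(t_j)=b_{k_j}(n)$. Since the levels are distinct,
$$\sum_{j=2}^rI_j\le\Delta_n,\qquad I_j:=I(u_j;y_{t_{j-1}+1:n}\mid y_{1:t_{j-1}}).\tag{7}$$

*Proof of Theorem 1.* Given $y_{1:n}$, both the true sequence $(u_j)$ and the generated sequence are Markov chains. The $j$th kernel of the generated chain is a single-frame marginal of the pass at $t_j$, and it depends only on $u_j$ and $y_{1:t_j}$. Data processing, the chain rule and (3) give
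$$\mathbb E\,\mathrm{KL}(\pi_n\|\hat\pi_n)\le\sum_{j=1}^r\Big[I(u_{j+1};y_{t_j+1:n}\mid u_j,y_{1:t_j})+\eta\Big].$$
The information term vanishes for $j=r$. For $j<r$ it is at most $I(u_j,u_{j+1};y_{t_j+1:n}\mid y_{1:t_j})$, which equals $I_{j+1}$ by (2). The total is at most $\Delta_n+L\eta$, and Lemma 1 completes the proof. □

## B Weighted checkpoints

We keep the notation of Appendix A.2. If $r=1$ the output is exact, so assume $r\ge2$. For $2\le j\le r$ and $t_{j-1}\le t\le n$, let
$$G_{j,t}(u_j)=\frac{p(y_{t_{j-1}+1:t}\mid u_j,y_{1:t_{j-1}})}{p(y_{t_{j-1}+1:t}\mid y_{1:t_{j-1}})}.$$
Put $\Gamma=\sqrt J>e$. Call $u=u_{2:r+1}$ *bad* if some $G_{j,t}(u_j)$ exceeds $\Gamma$.

**Lemma 2.** *The true sequence $u$ is bad with probability at most $\Delta_n/(\log\Gamma-1)$.*

*Proof.* Fix $j$. Let $\mathbb P'$ be the law $p(y_{1:n})\,p(u_j\mid y_{1:t_{j-1}})$. Then $G_{j,t}$ is the density $d\mathbb P/d\mathbb P'$ on $\sigma(u_j,y_{1:t})$, so it is a $\mathbb P'$-martingale.

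The function $\phi(g)=g\log g-g+1$ is convex and nonnegative. It satisfies $\phi(g)\ge g(\log\Gamma-1)$ for $g>\Gamma$. Let $T$ be the first time at which $G_{j,t}>\Gamma$, or $n$ if there is none. By optional stopping,
$$\mathbb P\big(\max_tG_{j,t}>\Gamma\big)=\mathbb E'[G_{j,T};\,G_{j,T}>\Gamma]\le\frac{\mathbb E'\phi(G_{j,n})}{\log\Gamma-1}=\frac{I_j}{\log\Gamma-1}.$$
Sum over $j$ and use (7). □

*Proof of Theorem 2.* Fix the observations, and define
$$\nu=p(u_2\in\cdot\mid y_{1:t_1}),\qquad w_j=G_{j,t_j},\qquad P_j=p(u_{j+1}\in\cdot\mid u_j,y_{1:t_j}),\qquad K_jf=w_jP_jf.$$
By Bayes' rule and the Markov property, the posterior of $u$ given $y_{1:n}$ is
$$\Pi(du)=\nu(du_2)\prod_{j=2}^rw_j(u_j)P_j(u_j,du_{j+1}).$$
For the same reasons, $K_i\cdots K_j1=G_{i,t_j}$ and $\nu(K_2\cdots K_j1)=1$.

Let $\mu_j$ be the empirical measure of the $J$ stored values for $u_j$. The values at stage $2$ are independent draws from $\nu$. Each later stage is obtained by resampling with $w_j$ and moving with $P_j$. Let $\mathbb E_u$ refer to the system in which one particle at each stage is pinned to $u_j$, while the other $J-1$ are drawn as usual.

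A specified particle with value $u_j$ is selected as an ancestor with probability $w_j(u_j)/(J\mu_j(w_j))$. Sum over the $J^{r-1}$ possible index sequences of the output's ancestral line. The law $Q$ of this line then satisfies
$$Q(du)\ge\Pi(du)\,\mathbb E_u\prod_{j=2}^r\mu_j(w_j)^{-1}\ge\frac{\Pi(du)}{z_{r+1}(u)},\qquad z_j:=\mathbb E_u\prod_{i=2}^{j-1}\mu_i(w_i).\tag{8}$$
The second inequality is Jensen's.

To bound $z_{r+1}$, put $U_j(f)=\mathbb E_u[\mu_j(f)\prod_{i=2}^{j-1}\mu_i(w_i)]$ for $f\ge0$. Separating the pinned particle from the others gives
$$U_2(f)\le\frac{f(u_2)}J+\nu(f),\qquad U_j(f)\le\frac{z_jf(u_j)}J+U_{j-1}(K_{j-1}f)\quad(j\ge3).$$
Since $z_2=1$ and $z_{j+1}=U_j(K_j1)$, iteration yields
$$z_{j+1}\le1+\frac1J\sum_{i=2}^jz_i\,G_{i,t_j}(u_i).$$
If $u$ is not bad, induction gives $z_{r+1}\le(1+\Gamma/J)^{r-1}$, and hence $1/z_{r+1}\ge1-L\Gamma/J$. By (8),
$$\mathrm{TV}(Q,\Pi)\le\Pi(\text{bad})+L/\sqrt J.$$
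Pass to the last coordinate, take expectations, and apply Lemmas 1 and 2. □

## C The memory–history trade-off

### C.1 Upper bound

If $64M>N$, read all observations and sample exactly. This costs at most $N<64M$ per step.

Otherwise $M=d/(\varepsilon\log_2B)$. Choose a power of two $m\in[32M,64M)$, and let $J=\lfloor B/(dL)\rfloor$, so that the checkpoints fit in $B$ bits. The hypotheses imply $L\le d$ and $J\ge\sqrt B$. They also give
$$L/\sqrt J\le\varepsilon/2,\qquad \log\sqrt J-1\ge\tfrac18\log B.$$
Since $\mathcal I\le d\log2$, Theorem 2 gives $e_n\le16d/(m\log_2B)+\varepsilon/2\le\varepsilon$. The cost is bounded by (4).

### C.2 The hard model

The model makes frequent announcements, of which only a few are genuine. Checking an announcement requires old observations, and this happens on many time scales at once.

Let $U$ be the least power of two with $U\ge50B$. Let $\Lambda,r,R$ be positive integers, chosen in Appendix C.3, such that
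$$10\Lambda r\log_2U\le d,\qquad R\le\frac{\Lambda}{100\varepsilon},\qquad4^{\Lambda+1}rR\le N.\tag{9}$$
Put $\rho=10\varepsilon/\Lambda$. Then $R\rho\le0.1$, $\Lambda\rho\le0.1$ and $2\Lambda/U\le\varepsilon$.

At scale $k\in\{1,\dots,\Lambda\}$, cut time into *slots* of length $\tau_k=4^k$. Group these into *segments* of length $T_k=R\tau_k$. For a segment with index $i>2r$, its *carriers* are the $rT_k$ times in segments $i-2r,\dots,i-r-1$. Attach to each such segment the following independent variables:

- a uniform index $\theta\in\mathbb Z_U$;
- for each carrier $t$, a uniformly random table $w_t:\mathbb Z_U\to\mathbb Z_U$;
- for each slot, a Bernoulli$(\rho)$ *flag* and a uniform *decoy* in $\mathbb Z_U^2$.

Different segments and scales use independent variables. The first $2r$ segments have zero flags and no announcements.

The observation $y_t$ contains all tables attached to time $t$. At the first step of a slot it also contains an *announcement*. This is $(\theta,\sum_{t'}w_{t'}(\theta))$ if the flag is $1$, where $t'$ ranges over the segment's carriers. Otherwise it is the decoy.

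For each scale, the hidden state holds the current flag. For the current segment and the next $2r$ segments, it also holds $\theta$, the partial sum of $w_{t'}(\theta)$ so far, and the latest increment of that sum.

New indices, increments and flags are independent of the past, so the states form a Markov chain. Given the states, each table is uniform apart from its entry at $\theta$, which the current state specifies. The tables and decoys are conditionally independent. This is therefore a state-space model. Its state has at most $\Lambda(1+3(2r+1)\log_2U)\le d$ bits.

Call $n$ *late* if $n>N/2$. By (9), a late time lies beyond segment $2r$ at every scale. Let $f(x)\in\{0,1\}^\Lambda$ be the flag vector of a state. Checking the current announcements against the tables recovers $f(x_n)$ from $y_{1:n}$, except with probability at most $\Lambda/U$. Comparing both $x_n$ and $\hat x_n$ with this decoder shows that any filter satisfies
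$$\xi_n:=\mathbb P\big(f(\hat x_n)\ne f(x_n)\big)\le e_n+2\Lambda/U.\tag{10}$$
If $\frac1N\sum_ne_n\le\varepsilon$, the average of $\xi_n$ over late times is thus at most $3\varepsilon$.

### C.3 Lower bound

Fix a $B$-bit filter with average error at most $\varepsilon$. Fix a late time $n$, a scale $k$, and a carrier $t$ of the current segment at that scale. Let $s\le n$ be the first step of the current slot, and let $f_k$ be its flag. Let $E$ be the event that all of the following hold:

1. $f(\hat x_n)=0$;
2. the current flags at all other scales are $0$;
3. no earlier slot of this segment is flagged;
4. $y_t$ is not read during steps $s,\dots,n$.

**Lemma 3.** $\mathbb P(E\mid f_k=1)\ge\mathbb P(E\mid f_k=0)-0.1$.

*Proof.* Write $w$ for this segment's table at time $t$. Let $V$ consist of the filter's random string and all the independent variables of the model except $w$, this segment's index $\theta$, the flag $f_k$, and its decoy. Conditions 2 and 3 are determined by $V$.

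Under condition 3, $y_{1:s-1}$ is a function of $(V,w)$. Let $\mu$ be the memory after step $s-1$ when condition 3 holds, and the zero string otherwise. Then $\mu$ is a $B$-bit function of $(V,w)$.

Let $\alpha$ be the current announcement. Under condition 3, every observation up to time $n$ other than $y_t$ is a function of $(V,\alpha)$. So $1_E$ is a fixed function of $(V,\mu,\alpha)$: run the filter from step $s$, and return $0$ if it requests $y_t$.

Given $f_k=0$, the announcement is uniform and independent of $(V,\mu)$. Given $f_k=1$, it equals $(\theta,w(\theta)+g(V,\theta))$ for some function $g$, with $\theta$ uniform and independent of $(V,w)$. The KL divergence of the second law of $(V,\mu,\alpha)$ from the first is therefore
$$\frac1U\sum_{a\in\mathbb Z_U}I(w(a);V,\mu)\le\frac{I(w;V,\mu)}U=\frac{I(w;\mu\mid V)}U\le\frac{B\log2}U .$$
Here we used that the entries of $w$ are independent of each other and of $V$. Since $U\ge50B$, Pinsker's inequality proves the claim. □

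**Errors add across scales.** The event $E\cap\{f_k=0\}$ occurs whenever all current flags vanish, the output flags are correct, and conditions 3 and 4 hold. Lemma 3 and a union bound give
$$\mathbb P(E,\,f_k=1)\ge\rho\,\big(1-\Lambda\rho-\xi_n-R\rho-\mathbb P(\text{condition 4 fails})-0.1\big).$$
On $E\cap\{f_k=1\}$, the output flags vanish while $f(x_n)$ is the $k$th unit vector. These errors are disjoint for different $k$.

Let $g_{n,k}$ be the probability that condition 4 fails, averaged over the carriers $t$. Then
$$\xi_n\ge\rho\sum_{k=1}^\Lambda(0.7-\xi_n-g_{n,k}).$$
Let $\bar g$ be the average of $g_{n,k}$ over scales and late times. By (10), $3\varepsilon\ge10\varepsilon(0.7-3\varepsilon-\bar g)$. Hence $\bar g\ge1/3$.

**Reads add across scales.** A read of $y_t$ at step $u$ can contribute to $g_{n,k}$ only if $rT_k<u-t<3rT_k$. Since $T_{k+1}=4T_k$, this determines $k$. The read contributes for at most $\tau_k$ values of $n$, each time with weight $1/(rT_k)$. Thus
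$$\frac{\Lambda N}6\le\sum_{n\text{ late}}\sum_kg_{n,k}\le\frac1{rR}\sum_u\mathbb EH_u.\tag{11}$$

**Parameters.** The hypotheses give $d/(\varepsilon\log_2B)\ge8000$. So if $M<16$, then $M=N$, and the lower bound follows from $H_n\ge1$.

Otherwise set
$$\Lambda=1+\Big\lfloor\log_4\frac NM\Big\rfloor,\qquad r_0=\Big\lfloor\frac d{20\Lambda\log_2B}\Big\rfloor,\qquad R_0=\Big\lfloor\frac\Lambda{100\varepsilon}\Big\rfloor.$$
The hypotheses imply $r_0,R_0\ge1$, and hence $r_0R_0\ge M/8000$. Choose $r\le r_0$ and $R\le R_0$ to maximize $rR$ subject to $rR\le M/16$. Increasing either factor by one at most doubles the product, so $rR\ge M/8000$.

Since $\log_2U\le2\log_2B$ and $4^{\Lambda+1}\le16N/M$, the conditions (9) hold. Now (11) gives $H^*\ge M\Lambda/48000$. This proves Theorem 3. □

### C.4 Small observations

Suppose that $N\ge B^4$ and that the filter always reads a window $y_{n-H_n+1:n}$. We modify the construction as follows.

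Take $\tau_k=U4^k$ and $\Lambda=1+\lfloor\log_4(N/(UM))\rfloor$. Since $UM\le\sqrt N$, we have $\Lambda\asymp\log N$. Choose $r$ and $R$ as before, so that again $2rT_\Lambda\le N/2$.

Give segment $i$ a single table $w$, shown one entry at a time during the first $U$ steps of segment $i-r-1$. The genuine announcement is $(\theta,w(\theta))$. The state stores this pair for the current and the next $r+1$ segments. Each observation now has at most $3\Lambda\log_2U\le d$ bits.

Let condition 4 say that none of these $U$ observations is read. The proofs of Lemma 3 and of $\bar g\ge1/3$ are unchanged. A violation of condition 4 forces $H_u>rR\tau_k$ at some step $u$ of the slot. Since
$$\sum_k\tau_k1\{H_u>rR\tau_k\}\le\frac{4H_u}{3rR},$$
inequality (11) holds with an extra factor $4/3$ on the right. The lower bound follows.

## D The optimal edit depth

### D.1 Upper bound

Write $\Pi_n=p(x_{1:n}\in\cdot\mid y_{1:n})$, and let $Q|_b$ denote the marginal of a law $Q$ on the first $b$ frames.

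It suffices to construct laws $Q_n$ on paths of positive prior probability, with $Q_n$ depending only on $y_{1:n}$. To couple $Q_{n-1}$ with $Q_n$, first match their common mass at each prefix of length $n-1$. Then match as much of the remaining mass as possible within each shorter prefix, working back to the root. The total mass matched within any prefix is the smaller of its two masses. Moving according to these couplings gives a path filter with
$$\mathbb ED_n=\sum_{b<n}\mathbb E\,\mathrm{TV}(Q_{n-1}|_b,Q_n|_b).\tag{12}$$
By (2), Pinsker's inequality and Jensen's inequality,
$$\mathbb E\,\mathrm{TV}(\Pi_{n-1}|_b,\Pi_n|_b)\le\sqrt{c(b,n)/2}.\tag{13}$$
If $M=N$, take $Q_n=\Pi_n$. By (1) and Cauchy–Schwarz, the average depth is at most $\sqrt{IN}$.

**Construction.** Now suppose $M=I/\varepsilon^2<N$. Put
$$m=\lceil M\rceil,\qquad\lambda=\frac{\varepsilon}{\sqrt{2+\log_2(N/m)}}.$$
For $n\le m$, take $Q_n=\Pi_n$. For $n>m$, write $a=n-m$. We choose a law $R_n$ on possible paths of length $a$, and extend it to $Q_n$ with the posterior kernel given $y_{1:n}$. Where that kernel is undefined, we use the prior kernel. Let $R_m$ be the law of the empty path.

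Let $R_n^0$ be $R_{n-1}$ extended by one frame in the same way. Choose $R_n$ to minimize $\Phi_n(R)+\lambda W(R_n^0,R)$, where
$$\Phi_n(R)=\sum_{b=1}^n\mathrm{KL}\big(\Pi_n|_{b\wedge a}\,\|\,R|_{b\wedge a}\big),\qquad W(R,R')=\sum_{b=1}^a\mathrm{TV}(R|_b,R'|_b).$$
The objective is lower semicontinuous on a compact simplex and is finite at $\Pi_n|_a$. So a minimizer exists, and $\Pi_n|_a\ll R_n$.

**Accuracy.** Under $R=R_n$, the densities $\rho_b=d\Pi_n|_b/dR|_b$ form a martingale with $\rho_0=1$. Denote its increments by $\zeta_j$. Then
$$G:=\sum_{b=1}^n\rho_{b\wedge a}=n+\sum_{j=1}^a(n-j+1)\zeta_j.$$
For $1\le h\le a$, put $g=\sum_{j>a-h}(n-j+1)\zeta_j$ and $v=\mathbb E_Rg^2$. Perturb $R$ to $(1+tg)R$ for small $t>0$.

The derivative of $\Phi_n$ at $t=0$ is $-\mathbb E_R[gG]=-v$. Only the last $h$ marginals change, so $W(R_n^0,\cdot)$ increases by at most $th\sqrt v/2$. Minimality gives $v\le\lambda h\sqrt v/2$, that is, $v\le\lambda^2h^2/4$.

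Put $v_i=\mathbb E_R\zeta_{a+1-i}^2$, with $v_i=0$ for $i>a$. We have shown that
$$\sum_{i\le h}(m+i)^2v_i\le\lambda^2h^2/4\qquad\text{for all }h\ge1.$$
Taking $h=m,2m,4m,\dots$ shows that $\sum v_i\le\lambda^2$ on each of the ranges $[1,m],(m,2m],(2m,4m],\dots$. Hence
$$\chi^2(\Pi_n|_a\,\|\,R_n)=\sum_iv_i\le\lambda^2\big(2+\log_2(N/m)\big)=\varepsilon^2.$$
For every record, therefore, $\mathrm{KL}(\Pi_n|_a\|R_n)\le\varepsilon^2$ and $\mathrm{TV}(\Pi_n,Q_n)\le\varepsilon/2$.

**Cost.** The last frame of $R_n^0$ follows the posterior kernel. So
$$\Phi_n(R_n^0)=\sum_{b=1}^n\mathrm{KL}\big(\Pi_n|_{b\wedge(a-1)}\,\|\,R_{n-1}|_{b\wedge(a-1)}\big).$$
Apply (3) to each term. Compared with $\Phi_{n-1}(R_{n-1})$, there is one extra divergence, which is at most $\varepsilon^2$. Using the monotonicity of $c$, we obtain
$$\mathbb E\Phi_n(R_n^0)\le\mathbb E\Phi_{n-1}(R_{n-1})+\varepsilon^2+2\sum_{b<n}c(b,n).$$
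Minimality gives $\Phi_n(R_n)+\lambda W(R_n^0,R_n)\le\Phi_n(R_n^0)$. Since $\Phi_m(R_m)=0$, summing over $n$ yields
$$\sum_n\mathbb EW(R_n^0,R_n)\le3NI/\lambda.$$
This bounds the terms of (12) with $b<n-m$.

For each $n$ there are at most $m$ other terms. By accuracy and (13), each is at most $\varepsilon+\sqrt{c(b,n)/2}$. Cauchy–Schwarz now bounds the average depth by
$$\frac{3I}\lambda+m\varepsilon+\sqrt{mI}=O\Big(\sqrt{IM\log(eN/M)}\Big).$$

### D.2 Lower bound

**The model.** Let $T=\min\{N,\lfloor I/(1000\varepsilon)^2\rfloor\}$, with $T=N$ if $\varepsilon=0$. Then $T\ge\max\{4,I\}$ and $T\asymp M$. Put $\Lambda=1+\lfloor\log_2(N/T)\rfloor$. For $k=1,\dots,\Lambda$, define
$$\tau_k=2^{k-1},\qquad T_k=T\tau_k,\qquad\beta_k=\sqrt{\frac I{\Lambda T_k}},\qquad\delta=\frac{\beta_k\sqrt{\tau_k}}4=\frac14\sqrt{\frac I{\Lambda T}}.$$
Note that $\delta\le1/4$ and $\varepsilon\le\delta\sqrt\Lambda/250$.

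At scale $k$, cut time into epochs of length $T_k$. Each epoch has an independent uniform vector $\theta^k\in\{\pm1\}^{T_k}$, held fixed throughout the epoch. The state is $(\theta^1,\dots,\theta^\Lambda)$. At the $i$th step of the epoch, the $k$th component of the observation is a sign with mean $\beta_k\theta_i^k$. These signs are conditionally independent.

Each sign carries at most $\beta_k^2$ nats, so $\mathcal I\le\sum_kT_k\beta_k^2=I$. The observed signs are independent and uniform, and $\pi_n=\bigotimes_k\pi_n^k$ is a product over all bits.

Fix a path filter with average error at most $\varepsilon$. Call $(n,k)$ *good* if the position of $n$ in its scale-$k$ epoch exceeds $T_k/2$. There are at least $N\Lambda/4$ good pairs. For a good pair, put
$$p_{n,k}=\mathbb E\,\mathrm{TV}\big(\hat\pi_n^{\ge k},\hat\pi_{n-\tau_k}^{\ge k}\big),$$
where the superscript denotes the marginal on scales $k,\dots,\Lambda$.

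Suppose that one of these components of the output changes at a step $u\in(n-\tau_k,n]$. The path must remain possible, so every earlier frame of the current scale-$k$ epoch changes. Thus $D_u>T_k/4$. It follows that
$$\sum_{\text{good}}p_{n,k}\le\sum_u\sum_k\tau_k\,\mathbb P(D_u>T\tau_k/4)\le\frac8T\sum_u\mathbb ED_u.\tag{14}$$

**Old laws are inaccurate at each scale.** For a law $\nu$ of the state, define
$$\Psi_{n,k}(\nu)=\mathbb E_\nu\min\{\delta,a_k\},\qquad a_k=\mathrm{TV}\big(\nu(\theta^k\in\cdot\mid\theta^{>k}),\,\pi_n^k\big).$$
With $\omega$ ranging over the values of $\theta^{>k}$, this equals
$$\sum_\omega\min\Big\{\delta\nu(\omega),\ \tfrac12\sum_\theta|\nu(\theta,\omega)-\nu(\omega)\pi_n^k(\theta)|\Big\}.$$
Each summand is $1$-Lipschitz in the $\ell^1$ norm of $\nu(\cdot,\omega)$. Hence $\Psi_{n,k}$ is $2$-Lipschitz in $\nu^{\ge k}$ for total variation.

For a good pair, reverse the last $\tau_k$ observed signs at scale $k$. This preserves the law of the observations and leaves $\hat\pi_{n-\tau_k}$ unchanged. We claim that it moves $\pi_n^k$ by at least $\delta$ in total variation.

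To see this, consider $\tau$ independent signs of mean $\beta$, where $\beta\sqrt\tau\le1$, and put $t=\tau^{-1/2}$. Then
$$\mathbb E\sin\Big(t\sum_i\theta_i\Big)=\operatorname{Im}(\cos t+\mathrm i\beta\sin t)^\tau.$$
The modulus of this power is at least $(1-1/(2\tau))^\tau\ge1/2$. Its argument $\tau\arctan(\beta\tan t)$ lies in $[\pi\beta\sqrt\tau/4,\pi/2]$. The expectation is therefore at least $\beta\sqrt\tau/4$, and it changes sign with $\beta$. This proves the claim.

The triangle inequality now gives $\mathbb E\Psi_{n,k}(\hat\pi_{n-\tau_k})\ge\delta/2$. By the Lipschitz bound, every good pair satisfies
$$\mathbb E\Psi_{n,k}(\hat\pi_n)\ge\delta/2-2p_{n,k}.\tag{15}$$

**Errors at different scales accumulate.** Let $\nu$ be any law of the state, and put $\xi=\mathrm{TV}(\nu,\pi_n)$. Choose a set $A_k$, depending on $\theta^{>k}$, with $\nu(\theta^k\in A_k\mid\theta^{>k})-\pi_n^k(A_k)=a_k$. Define
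$$s_k=\min\{1,\delta/a_k\}\,\big(1\{\theta^k\in A_k\}-\pi_n^k(A_k)\big),$$
with $s_k=0$ where $a_k$ is zero or undefined.

Reveal the scales in decreasing order. Under $\pi_n$, the $s_k$ are martingale differences, bounded by $1$ and with variance at most $1/4$. Under $\nu$, their conditional means are $\min\{\delta,a_k\}$.

Stop their partial sums on first leaving $[-3\sqrt\Lambda,3\sqrt\Lambda]$, and call the final value $Z$. Then $|Z|\le4\sqrt\Lambda$ and $\mathbb E_{\pi_n}Z=0$, so $\mathbb E_\nu Z\le8\sqrt\Lambda\,\xi$. By Kolmogorov's inequality, the exit probability is at most $1/36$ under $\pi_n$, and hence at most $1/36+\xi$ under $\nu$. Stopping omits conditional means totalling at most $\Lambda\delta$. Therefore
$$\sum_k\Psi_{n,k}(\nu)\le8\sqrt\Lambda\,\xi+\Lambda\delta\Big(\frac1{36}+\xi\Big).$$

Apply this with $\nu=\hat\pi_n$, take expectations and sum over $n$:
$$\sum_{n,k}\mathbb E\Psi_{n,k}(\hat\pi_n)\le N\Lambda\delta\Big(\frac8{250}+\frac1{36}+\frac1{2500}\Big)\le\frac{N\Lambda\delta}{16}.$$
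By (15), the left side is at least $N\Lambda\delta/8-2\sum_{\text{good}}p_{n,k}$. Hence $\sum_{\text{good}}p_{n,k}\ge N\Lambda\delta/32$. Finally, (14) gives
$$\frac1N\sum_u\mathbb ED_u\ge\frac{T\Lambda\delta}{256}=\frac{\sqrt{IT\Lambda}}{1024}\asymp\sqrt{IM\log\frac{eN}M}.$$
This proves Theorem 4. □
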